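# The Exact Price of Choosing the Level of Risk-Aversion from the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The* `RA-UCB` *algorithm for risk-averse bandits rests on a deviation inequality for one level of risk-aversion, fixed in advance. We determine exactly what becomes of this inequality when the level is chosen after seeing the data. Consider $n$ i.i.d. rewards with a known upper bound, and the Kullback-Leibler upper confidence bound of radius $x/n$ on their entropic risk. For every $n$ and $x>0$, the worst-case probability that this bound fails at some level equals the probability that the one-sided Berk–Jones statistic exceeds $x$. The same identity holds for the entropic and the conditional value-at-risk. The best prefactor in front of $e^{-x}$ is therefore an explicit number $Q_n\sim\sqrt{\pi n/2}$. We apply the result to* `RA-UCB` *with a level that moves during the game.*

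**Keywords:** Multi-armed bandits, risk measures, concentration of measure, Berk–Jones statistic, least favourable distributions.

## 1 Introduction

In the risk-averse bandit problem of Maillard [13], rewards are bounded above and an arm $\nu$ is ranked by its entropic risk $\kappa_{-\lambda,\nu}=-\lambda^{-1}\log\mathbb E_\nu e^{-\lambda X}$. The `RA-UCB` algorithm scores each arm by the best value of this criterion in a Kullback-Leibler ball around the empirical distribution $\hat\nu_n$. The score is a valid upper bound because of [13, Proposition 2]:
$$\mathbb P\big(\mathbf K_\lambda(\hat\nu_n,\kappa_{-\lambda,\nu})\ge\epsilon\big)\le e(n+2)\,e^{-n\epsilon}.\tag{1}$$
Here $\mathbf K_\lambda(\hat\nu_n,r)$ is the divergence from $\hat\nu_n$ to the set of distributions whose criterion is at least $r$. The level $\lambda$ must be fixed beforehand. The question of adapting it is raised, and left aside, in [13, Section 2.3].

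For a fixed level, the best form of (1) is now known. Universal portfolios reduce the prefactor to $2\sqrt{n+1}$ [16], and Ming, Ramdas, Shen, Wang and Waudby-Smith [14] recently removed it altogether. Related bounds for the conditional value-at-risk, again at one level, appear in [1].

To cover all levels, the usual method goes through a confidence band for the distribution function [17, 19, 10]. This replaces the Kullback-Leibler index by a different bound. For the index itself, dependence on the level causes a difficulty known from mixture models. The supremum over $\lambda$ of the statistic in (1) is a likelihood ratio statistic for a two-component mixture, and Hartigan [6] observed that such statistics can diverge. Their growth has been worked out asymptotically for particular families, such as the Gaussian and gamma families [12, 11].

In this work we find the worst case over all distributions, for every sample size and every threshold (Theorem 1). It is the law of the one-sided Berk–Jones statistic [3]. The lower bound comes from an explicit example. The matching upper bound comes from a comparison inequality for symmetric multi-affine polynomials (Proposition 1), which also gives a finite-sample bound on Hartigan's statistic in every one-parameter natural exponential family. To our knowledge, these results are new.

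The proof borrows three ideas. Monotonicity replaces a martingale property, as for the demimartingales of [15]. The authors of [14] applied this to elementary symmetric polynomials indexed by their degree, whereas our index is the level of risk. The two-variable reduction in Appendix A goes back to Hoeffding [7]. Finally, the polynomials $G_k$ used there are the classical Gontcharoff polynomials of order statistics [5].

Section 2 fixes notation and Section 3 gives the comparison inequality. Section 4 contains the main theorem, and Section 5 returns to bandits. Three lemmas are proved in the Appendix.

## 2 Setup and Notations

Fix $B\in\mathbb R$ and let $\mathfrak M$ be the set of distributions on $(-\infty,B]$. The variables $X_1,\dots,X_n$ are i.i.d. from $\nu\in\mathfrak M$, with empirical distribution $\hat\nu_n$.

### 2.1 Measures of risk-aversion and their indices

Besides $\kappa_{-\lambda,\nu}$ for $\lambda>0$, we consider two coherent criteria [2, 18], indexed by $\alpha\in(0,1)$:
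$$\mathrm{EVaR}_\alpha(\nu)=\sup_{\lambda>0}\Big\{\kappa_{-\lambda,\nu}-\frac{\log(1/\alpha)}{\lambda}\Big\},\qquad \mathrm{CVaR}_\alpha(\nu)=\sup_{q<B}\Big\{q-\frac{\mathbb E_\nu(q-X)_+}{\alpha}\Big\}.$$
All three take values in $[-\infty,B]$, and larger is better. We define
$$\mathbf K_\lambda(\hat\nu_n,r)=\inf\{KL(\hat\nu_n\|\nu'):\nu'\in\mathfrak M,\ \kappa_{-\lambda,\nu'}\ge r\},$$
$$\mathcal B_n(x)=\{\nu'\in\mathfrak M: n\,KL(\hat\nu_n\|\nu')\le x\}.$$
The `RA-UCB` index with threshold $x$ is
$$U_n(\lambda,x)=\sup\{\kappa_{-\lambda,\nu'}:\nu'\in\mathcal B_n(x)\}.$$

### 2.2 The Berk–Jones boundary

Let $\xi_{(1)}<\dots<\xi_{(n)}$ be the order statistics of independent uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$. Write $\mathrm{kl}$ for the Bernoulli divergence. For $x>0$ and $1\le k\le n$, let $\theta_k(x)\in(0,k/n)$ solve
$$n\,\mathrm{kl}\big(k/n,\theta_k(x)\big)=x.\tag{2}$$
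For $q>\theta$, the function $\mathrm{kl}(q,\theta)$ increases in $q$ and decreases in $\theta$. Hence $0<\theta_1(x)<\dots<\theta_n(x)<1$. The tail of the one-sided Berk–Jones statistic is
$$\beta_n(x)=\mathbb P\big(\exists k:\ \xi_{(k)}\le\theta_k(x)\big).\tag{3}$$
It can be computed exactly by standard recursions (see [17, 9]).

**Example.** We have $\beta_1(x)=e^{-x}$ and
$$\beta_2(x)=e^{-x}+\big(1-\sqrt{1-e^{-x}}\big)\big(1-e^{-x/2}\big).$$

### 2.3 The price for choosing the level

At one fixed level, the index fails with probability at most $e^{-x}$ [14]. A user who inspects the whole curve $\lambda\mapsto U_n(\lambda,x)$ before choosing a level is exposed to the union of these failures. Covering the levels by a grid does not help directly, because a suitable grid would depend on the unknown scales of $\nu$.

**Contribution.** We show that this union has probability at most $\beta_n(x)$, and that $n$ deterministic levels suffice to come arbitrarily close to that value. Since the two bounds coincide, nothing is left to improve in the all-levels version of (1) over the class $\mathfrak M$.

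## 3 A Generic Comparison Inequality

Let $X$ take values in a real interval. A *chain* is a family $(f_s)_{s\in S}$ of nonnegative, nonincreasing functions on that interval, indexed by a countable totally ordered set, with two properties. First, $\mathbb Ef_s(X)=1$ for all $s$. Second,
$$s\mapsto\mathbb E\big[f_s(X)\mathbb I\{X\in J\}\big]\ \text{ is nonincreasing for every upward-closed set }J.\tag{4}$$
A sufficient condition for (4) is the monotone likelihood ratio property
$$f_{s'}(y)f_s(y')\ge f_s(y)f_{s'}(y')\qquad(s<s',\ y<y').\tag{5}$$
Indeed, let $a$ and $a'$ be the expectations in (4) at $s$ and $s'$. Integrating (5) over $y\notin J$ and $y'\in J$ gives $(1-a')a\ge(1-a)a'$, that is, $a\ge a'$.

Let $\mathcal S$ be the space of symmetric polynomials on $\mathbb R^n$ that are affine in each variable. It is spanned by the elementary symmetric polynomials $e_0,\dots,e_n$. Let $v_k(\theta)$ be the vector whose first $k$ coordinates equal $1/\theta$ and whose other coordinates vanish.

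**Proposition 1.** *Fix $0<\theta_1<\dots<\theta_n<1$. Put $v_0=0$, $v_k=v_k(\theta_k)$ and $\beta=\mathbb P(\exists k:\xi_{(k)}\le\theta_k)$. Let $(f_s)$ be a chain and let $X_1,\dots,X_n$ be independent copies of $X$. Then, with probability at least $1-\beta$,*
$$L\big(f_s(X_1),\dots,f_s(X_n)\big)\le\max_{0\le k\le n}L(v_k)\qquad\text{for all }s\in S\text{ and all }L\in\mathcal S.\tag{6}$$

To interpret this, take $X$ uniform and consider the step functions $\mathbb I\{y\le\theta\}/\theta$. Up to a permutation, the sample then produces a vector $v_k(\theta)$, and it reaches $v_k$ only if the order statistics meet the boundary. The proposition says that no chain does worse than these step functions.

*Proof.* We have $e_j(v_k)=\binom kj\theta_k^{-j}$ for $k\ge1$, and this vanishes for $j>k$. Solving a triangular system therefore gives a unique $H\in\mathcal S$ with
$$H(v_0)=1,\qquad H(v_1)=\dots=H(v_n)=0.$$
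With vectors ordered coordinatewise, define
$$\Omega=\{z\in\mathbb R_+^n: H(y)\ge0\text{ for all }0\le y\le z\},\qquad \Omega^\circ=\{z\in\Omega:H(z)>0\}.$$
The following deterministic result is proved in Appendix A.

**Lemma 1.** *The set $\Omega$ is compact, and the following hold.*

*(a) The point $\mathbf 1=(1,\dots,1)$ lies in $\Omega^\circ$, and $H(\mathbf 1)=1-\beta$.*

*(b) On $\Omega$, we have $\partial_iH<0$ for every $i$.*

*(c) If a continuous path in $\mathbb R_+^n$ starts in $\Omega$ and $H>0$ along it, then it stays in $\Omega^\circ$.*

*(d) Every $L\in\mathcal S$ satisfies $L\le\max_kL(v_k)$ on $\Omega$.*

By (d), it suffices to show that all the vectors in (6) lie in $\Omega$ with probability at least $1-\beta$. Since $S$ is countable, we may assume $S=\{1,\dots,N\}$.

Add $f_0\equiv1$ to the chain. This preserves (4), because the nonincreasing function $f_1$ and the nondecreasing function $\mathbb I_J$ have nonpositive covariance. Interpolate linearly to define $f_s$ for $s\in[0,N]$. For non-integer $s$, the derivative $\dot f_s$ in $s$ satisfies
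$$\mathbb E\big[\dot f_s(X)\mathbb I\{X\in J\}\big]\le0\qquad\text{for every upward-closed }J.\tag{7}$$

Let $Z(s)=(f_s(X_i))_{i\le n}$. Let $\tau$ be the first zero of $s\mapsto H(Z(s))$, with $\tau=\infty$ if there is none. By (a) and (c),
$$\{\tau>s\}=\{Z(r)\in\Omega^\circ\text{ for all }r\le s\}.\tag{8}$$
The chain rule gives
$$H(Z(\tau\wedge N))=1-\beta+\sum_{i=1}^n\int_0^N\mathbb I\{\tau>s\}\,\partial_iH(Z(s))\,\dot f_s(X_i)\,ds.\tag{9}$$
Fubini's theorem applies, since $\partial_iH$ is bounded on $\Omega$.

Fix $i$ and a non-integer $s$, and condition on $(X_j)_{j\ne i}$. By (b), the set $\Omega^\circ$ is downward closed. Increasing $X_i$ can only lower each $Z(r)$. Hence the event (8) takes the form $\{X_i\in J\}$ with $J$ upward closed.

Because $H$ is affine in its $i$-th variable, $\partial_iH(Z(s))$ does not depend on $X_i$. If $J$ is nonempty, this number is negative by (b). By (7), each integrand in (9) thus has nonnegative expectation, so that
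$$\mathbb E\,H(Z(\tau\wedge N))\ge1-\beta.$$
Finally, $H(Z(\tau\wedge N))$ vanishes if $\tau\le N$, and is at most $H(0)=1$ otherwise. Therefore $\mathbb P(\tau>N)\ge1-\beta$, and (8) concludes the proof. ∎

## 4 The Exact Failure Probability of the RA-UCB Index

We can now state the main result. Throughout, $\xi$ denotes a uniform variable on $[0,1]$.

**Theorem 1.** *For every $n\ge1$ and $x>0$,*
$$\sup_{\nu\in\mathfrak M}\ \mathbb P\big(\exists\lambda>0:\ n\mathbf K_\lambda(\hat\nu_n,\kappa_{-\lambda,\nu})>x\big)=\beta_n(x).\tag{10}$$
*Moreover, let $(\rho_s)$ be any one of the families $(\kappa_{-\lambda})_{\lambda>0}$, $(\mathrm{EVaR}_\alpha)_{0<\alpha<1}$ and $(\mathrm{CVaR}_\alpha)_{0<\alpha<1}$. Then*
$$\sup_{\nu\in\mathfrak M}\ \mathbb P\Big(\exists s:\ \rho_s(\nu)>\sup_{\nu'\in\mathcal B_n(x)}\rho_s(\nu')\Big)=\beta_n(x).\tag{11}$$
*If $\nu$ is the law of $B-1+\xi^m$ with $m\ge2$, each of these probabilities is at least $(5m)^{-n/m}\beta_n(x)$. This remains true when the levels are restricted to $n$ suitable deterministic values.*

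The proof bounds each event from above and below by Borel events, so measurability causes no difficulty.

**A dual formulation.** For $z\in\mathbb R_+^n$, let
$$L_u(z)=\prod_{i=1}^n(1-u+uz_i),\qquad\Phi(z)=\log\max_{0\le u\le1}L_u(z).$$
Each $L_u$ belongs to $\mathcal S$, and $\Phi$ is continuous. The substitution $q=\theta+u(1-\theta)$ gives
$$L_u(v_k(\theta))=\Big(\frac q\theta\Big)^k\Big(\frac{1-q}{1-\theta}\Big)^{n-k}.$$
Consequently,
$$\Phi(v_k(\theta))=n\,\mathrm{kl}(k/n,\theta)\quad\text{for }\theta<k/n,\qquad \Phi(0)=0.\tag{12}$$
The next lemma is a standard duality (see [8] and [13, Lemma 3]). Appendix B gives a short proof.

**Lemma 2.** *Let $\ell\ge0$ be measurable on $(-\infty,B]$ with $\ell(B)=0$, and let $0<\mu<\infty$. Then*
$$\min\{n\,KL(\hat\nu_n\|\nu'):\nu'\in\mathfrak M,\ \mathbb E_{\nu'}\ell\le\mu\}=\Phi\big(\ell(X_1)/\mu,\dots,\ell(X_n)/\mu\big),$$
*and the minimum is attained.*

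*Proof of Theorem 1.*

**Upper bound (step 1).** Apply Proposition 1 with the boundary (2) to the polynomials $L_u$. By (12), every chain satisfies
$$\mathbb P\big(\exists s:\ \Phi(f_s(X_1),\dots,f_s(X_n))>x\big)\le\beta_n(x).\tag{13}$$

For the entropic risk, put
$$\ell_\lambda(y)=e^{\lambda(B-y)}-1,\qquad \mu_\lambda=\mathbb E_\nu\ell_\lambda.$$
Then $\kappa_{-\lambda,\nu'}\ge\kappa_{-\lambda,\nu}$ if and only if $\mathbb E_{\nu'}\ell_\lambda\le\mu_\lambda$. If $\nu=\delta_B$ or $\mu_\lambda=\infty$, this holds for $\nu'=\hat\nu_n$. The remaining levels form an interval, either empty or with left end $0$, on which $\mu_\lambda$ is positive and continuous.

Let $\lambda<\lambda'$ and $y<B$, and put $w=e^{\lambda(B-y)}$. Then
$$\frac{\ell_{\lambda'}(y)}{\ell_\lambda(y)}=\frac{w^{\lambda'/\lambda}-1}{w-1}.$$
This is a chord slope of a convex function, so it increases in $w$ and decreases in $y$. Thus the functions $f_\lambda=\ell_\lambda/\mu_\lambda$ satisfy (5).

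We use (13) for rational $\lambda$, extend to all $\lambda$ by continuity, and apply Lemma 2. With probability at least $1-\beta_n(x)$,
$$\text{for every }\lambda>0,\text{ some }\nu'\in\mathcal B_n(x)\text{ has }\kappa_{-\lambda,\nu'}\ge\kappa_{-\lambda,\nu}.\tag{14}$$
This proves the upper bounds in (10) and (11) for the entropic risk. Subtracting $\log(1/\alpha)/\lambda$ and taking the supremum over $\lambda$ proves the bound for $\mathrm{EVaR}$, on the same event.

For $\mathrm{CVaR}$, use the losses $(q-y)_+$ with rational $q<B$, ordered by decreasing $q$. For $q'<q$ and $y<y'$,
$$(q'-y)_+(q-y')_+\ge(q-y)_+(q'-y')_+.$$
Indeed, the right side vanishes if $y'\ge q'$, and otherwise the difference is $(q-q')(y'-y)$. So the losses with positive finite mean form a chain after normalization. For the other losses, $\hat\nu_n$ almost surely has an expected loss no larger than that of $\nu$.

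By (13) and Lemma 2, with probability at least $1-\beta_n(x)$, each rational $q<B$ admits some $\nu'\in\mathcal B_n(x)$ with $\mathbb E_{\nu'}(q-X)_+\le\mathbb E_\nu(q-X)_+$. The function of $q$ maximized in $\mathrm{CVaR}_\alpha(\nu)$ is continuous or identically $-\infty$. Rational values of $q$ therefore suffice, and the upper bound follows.

**The example (step 2).** By translation, take $B=1$ and $X_i=\xi_i^m$. Put $c=(5m)^{-1/m}$. For $1\le k\le n$, consider
$$\alpha=\theta_k(x),\qquad\lambda=\alpha^{-m},\qquad r=(c\alpha)^m=\frac{\alpha^m}{5m}.$$
Convexity of the Gamma function gives $\Gamma(1+1/m)\le1-\frac2m(1-\Gamma(3/2))\le1-\frac1{5m}$. Hence
$$\mathbb E_\nu e^{-\lambda X}\le\int_0^\infty e^{-(t/\alpha)^m}dt=\alpha\,\Gamma(1+1/m)\le\alpha e^{-1/(5m)}.$$
Using this, and taking $q=\alpha^m$ in the definition of $\mathrm{CVaR}$, we obtain
$$\kappa_{-\lambda,\nu}\ge r+\frac{\log(1/\alpha)}\lambda,\qquad\mathrm{EVaR}_\alpha(\nu)\ge r,\qquad\mathrm{CVaR}_\alpha(\nu)\ge\frac{\alpha^m}{m+1}\ge r.\tag{15}$$

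Let $y=X_{(k)}$, so that $\hat\nu_n((-\infty,y])=k/n$ almost surely. The data-processing inequality and (2) give
$$\nu'\big((-\infty,X_{(k)}]\big)\ge\theta_k(x)\qquad\text{for all }\nu'\in\mathcal B_n(x).\tag{16}$$
For such a $\nu'$, we have $\mathbb E_{\nu'}e^{-\lambda'X}\ge\alpha e^{-\lambda'y}$ for all $\lambda'>0$, and $\mathbb E_{\nu'}(q-X)_+\ge\alpha(q-y)_+$ for all $q$. Therefore
$$\kappa_{-\lambda,\nu'}\le y+\frac{\log(1/\alpha)}\lambda,\qquad\mathrm{EVaR}_\alpha(\nu')\le y,\qquad\mathrm{CVaR}_\alpha(\nu')\le y.\tag{17}$$

If $\xi_{(k)}<c\,\theta_k(x)$, then $y<r$, and (15) and (17) show that all three bounds fail. The event in (10) then occurs too, because the minimum in Lemma 2 is attained.

The event $\{\exists k:\xi_{(k)}<c\,\theta_k(x)\}$ contains the image of $\{\exists k:\xi_{(k)}<\theta_k(x)\}\subset[0,1]^n$ under multiplication by $c$. Its probability is thus at least $c^n\beta_n(x)$. Since $c\to1$ as $m\to\infty$, the proof is complete. ∎

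To compare with (1), define
$$Q_n=\sum_{k=1}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k},\qquad\text{with }0^0=1.$$
The next lemma is proved in Appendix C.

**Lemma 3.** *We have $\beta_n(x)\le Q_ne^{-x}$, and $e^x\beta_n(x)\to Q_n$ as $x\to\infty$. Moreover, $Q_n\le1+\sqrt{\pi n/2}$ and $Q_n\sim\sqrt{\pi n/2}$. For fixed $\delta\in(0,1/2)$, the solution $x_n(\delta)$ of $\beta_n(x)=\delta$ satisfies*
$$x_n(\delta)=\log\log n+\tfrac12\log\log\log n+O(1).$$

**Corollary 1.** *For all $\nu\in\mathfrak M$ and $\epsilon>0$,*
$$\mathbb P\big(\exists\lambda>0:\ \mathbf K_\lambda(\hat\nu_n,\kappa_{-\lambda,\nu})\ge\epsilon\big)\le Q_ne^{-n\epsilon},\tag{18}$$
*and for no $n$ can $Q_n$ be replaced by a smaller constant.*

*Further, let $V$ be any data-dependent function of $\lambda$ such that, for every $\nu\in\mathfrak M$, we have $V(\lambda)\ge\kappa_{-\lambda,\nu}$ for all $\lambda$ with probability at least $1-\delta$. Then*
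$$\sup_{\nu\in\mathfrak M}\mathbb P\big(\exists\lambda:\ V(\lambda)>U_n(\lambda,x)\big)\ge\beta_n(x)-\delta.$$

*Proof.* For (18), let $x\uparrow n\epsilon$ in (10) and use Lemma 3. Letting $x\to\infty$ in (10) shows that $Q_n$ is optimal. For the last claim, if the index fails at some $\lambda$ while $V$ does not, then $V(\lambda)>U_n(\lambda,x)$. ∎

So no valid method stays within a Kullback-Leibler radius smaller than $x_n(\delta)/n$, and the index with that radius is valid.

The same argument bounds Hartigan's statistic.

**Corollary 2.** *Let $\nu$ be any distribution on $\mathbb R$, and let $p_\eta(y)=e^{\eta y}/\mathbb E_\nu e^{\eta X}$ for all $\eta$ such that the denominator is finite. For an i.i.d. sample from $\nu$ and $x>0$,*
$$\mathbb P\Big(\sup_{\eta\le0}\ \max_{0\le u\le1}\ \sum_{i=1}^n\log\big(1-u+u\,p_\eta(X_i)\big)>x\Big)\le\beta_n(x).$$
*The supremum of the left side over $\nu$ equals $\beta_n(x)$. If both signs of $\eta$ are allowed, the probability is at most $2\beta_n(x)$.*

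*Proof.* The functions $p_{-s}$, $s\ge0$, are nonincreasing, satisfy (5) and are continuous in $s$. So (13) applies, and reflection handles $\eta\ge0$.

For sharpness, take $X_i=\xi_i^m$. On the event $\xi_{(k)}<\theta_k(x)$, choose $\theta\in(\xi_{(k)},\theta_k(x))$ different from every $\xi_i$, and put $\eta=-\theta^{-m}$. As $m\to\infty$, we have $p_\eta(X_i)\to\mathbb I\{\xi_i<\theta\}/\theta$. By (12), the value of $\Phi$ at the limit vector exceeds $x$. Fatou's lemma concludes. ∎

## 5 Analysis of RA-UCB with a Moving Level

Consider arms $\nu_1,\dots,\nu_A\in\mathfrak M\setminus\{\delta_B\}$, and write $X_{i,a}$ for the $i$-th sample of arm $a$. Before round $t$, a level $\lambda_t>0$ is announced. It may depend on the past in any way. For $\gamma\in(0,1)$, set
$$f(n)=\log\big(A\,n(n+1)Q_n/\gamma\big).$$
Let $U_{n,a}(\lambda)$ be the index with threshold $f(n)$, built from the first $n$ samples of arm $a$. The algorithm pulls each arm once, and then pulls an arm whose current index at level $\lambda_t$ is largest. Unlike in [13], the threshold depends on the arm's own count and not on $t$.

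Put $\kappa^\star(\lambda)=\max_b\kappa_{-\lambda,\nu_b}$ and $\mu^\star_\lambda=\min_b\mathbb E_{\nu_b}\ell_\lambda$. Fix an arm $a$ and a nonempty compact set $\Lambda\subset(0,\infty)$ on which all the $\kappa_{-\lambda,\nu_b}$ are finite and $a$ is strictly suboptimal. Define
$$\mathbf K_a(\lambda)=\sup_{0\le u<1}\mathbb E_{\nu_a}\log\big(1-u+u\,\ell_\lambda(X)/\mu_\lambda^\star\big),\qquad\mathbf K_a(\Lambda)=\inf_{\lambda\in\Lambda}\mathbf K_a(\lambda).$$
The quantity $\mathbf K_a(\lambda)$ is the complexity term of [13, Theorem 1]. It is positive on $\Lambda$, because the derivative at $u=0$ is positive.

**Optimism at all levels (step 1).** By Theorem 1, Lemma 3 and a union bound, the event
$$\mathcal G=\{U_{n,b}(\lambda)\ge\kappa_{-\lambda,\nu_b}\text{ for all }b,n,\lambda\}$$
has probability at least $1-A\sum_nQ_ne^{-f(n)}=1-\gamma$. On $\mathcal G$, if arm $a$ is pulled at round $t$ after $n\ge1$ earlier pulls, then
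$$U_{n,a}(\lambda_t)\ge\kappa^\star(\lambda_t).\tag{19}$$

**Reduction to finitely many sums (step 2).** Let $\lambda_0\in\Lambda$ and $d'<\mathbf K_a(\lambda_0)$. By continuity in $\lambda$ and monotone convergence, there are $u<1$, $M<\infty$ and a neighbourhood $O$ of $\lambda_0$ in $\Lambda$ such that the bounded function
$$\varphi(y)=\log\Big(1-u+u\min\Big\{M,\ \inf_{\lambda\in O}\ell_\lambda(y)/\mu^\star_\lambda\Big\}\Big)$$
satisfies $\mathbb E_{\nu_a}\varphi>d'$. In particular $\mathbf K_a>d'$ on $O$. So $\mathbf K_a$ is lower semicontinuous, and $\mathbf K_a(\Lambda)>0$.

Suppose that (19) holds with $\lambda_t\in O$. Then the infimum of $\mathbb E_{\nu'}e^\varphi$ over the ball is at most $1$. Inequality (23) of Appendix B gives $\sum_{i\le n}\varphi(X_{i,a})\le f(n)$.

Now fix $\varepsilon>0$, put $d=\mathbf K_a(\Lambda)/(1+\varepsilon)$, and choose $d'\in(d,\mathbf K_a(\Lambda))$. Finitely many of these neighbourhoods cover $\Lambda$. Let $\varphi_1,\dots,\varphi_p$ be the corresponding functions, and put $S_n=\min_j\sum_{i\le n}\varphi_j(X_{i,a})$. Then (19) with $\lambda_t\in\Lambda$ implies $S_n\le f(n)$.

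**Counting the pulls (step 3).** Choose $n_0$ such that $\log(An(n+1)Q_n)\le n(d'-d)$ for all $n\ge n_0$. Then $f(n)\le nd'$ as soon as $n\ge\max\{n_0,\log(1/\gamma)/d\}$. By Hoeffding's inequality, $\mathbb P(S_n\le nd')$ decays exponentially in $n$. Hence
$$W=1+n_0+\#\{n\ge1:S_n\le nd'\}$$
has an exponentially decaying tail. Different pulls of arm $a$ correspond to different values of $n$, so we have proved the following.

**Theorem 2.** *Let the arms belong to $\mathfrak M\setminus\{\delta_B\}$. Let $\Lambda\subset(0,\infty)$ be a nonempty compact set on which every arm has finite entropic risk and arm $a$ is strictly suboptimal. For each $\varepsilon>0$ there is a random variable $W$ with an exponentially decaying tail, defined without reference to $\gamma$ or to the sequence $(\lambda_t)$, such that with probability at least $1-\gamma$,*
$$\#\{t\ge1:\ \text{arm }a\text{ is pulled at round }t\text{ and }\lambda_t\in\Lambda\}\le\frac{(1+\varepsilon)\log(1/\gamma)}{\mathbf K_a(\Lambda)}+W.$$
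*For $\gamma=1/T$, the expected number of such rounds up to time $T$ is therefore at most $(1+\varepsilon)\log(T)/\mathbf K_a(\Lambda)+O(1)$.*

**Discussion.** For a constant level, the leading term in Theorem 2 is the classical one [4, 8], and we claim no novelty for it. The point is that the bound survives adaptive changes of level. This asymptotic statement needs only a subexponential prefactor in (18). The full strength of Theorem 1 matters for calibration at finite $n$.

Theorem 1 also improves on the one-sided Berk–Jones band for the distribution function [17]. That band consists of all $\nu'\in\mathfrak M$ satisfying the inequalities in (16), and its worst-case failure probability is also $\beta_n(x)$. Since it contains $\mathcal B_n(x)$, the index is never larger than the bound read from the band, at the same confidence.

The gain can be large. Put $l_k=\ell_\lambda(X_{(k)})$ and $l_{n+1}=0$. We have $p\log(p/q)-p+q\ge(p-q)_+^2/(2p)$. With the Cauchy–Schwarz inequality, this shows that the ball lowers the empirical mean loss by at most $n^{-1}(2x\sum_kl_k^2)^{1/2}$. The band lowers it by $\sum_k(k/n-\theta_k)(l_k-l_{k+1})$.

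For $8x\le k\le n/2$, the same elementary inequality gives $\theta_k\ge k/(2n)$. The bound $\mathrm{kl}(q,\theta)\le(q-\theta)^2/(\theta(1-\theta))$ then gives $k/n-\theta_k\ge\sqrt{xk}/(2n)$. Take $x=x_n(\delta)$ with $\delta<1/2$ fixed, and a sample with $l_k=\sqrt{n/k}$. The correction made by the ball is $O(\sqrt{x\log(n)/n})$, while that of the band is at least of order $\sqrt{x/n}\,\log n$. The band thus loses a factor of order at least $\sqrt{\log n}$.

Finally, capping the level does not lower the price in (10). Replacing $X$ by $B+M(X-B)$ divides the $n$ levels of the example by $M$. Hence (10) holds with $\lambda$ restricted to any interval $(0,\lambda_{\max}]$.

## Conclusion

For rewards with a known upper bound, the Kullback-Leibler index can be used at all levels of risk-aversion simultaneously, and its worst-case failure probability is exactly the Berk–Jones tail. Inequality (1) therefore remains true with the level chosen from the data, and its prefactor can be lowered to $Q_n\sim\sqrt{\pi n/2}$ but no further. This settles the confidence-bound side of adapting the level. We have not addressed the other question of [13, Section 2.3], that of matching the cumulated reward of the best level. We also do not know the exact worst case when uniformity in $n$ is required as well.

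## A Geometry of the Set Ω

We prove Lemma 1.

**Values along the rays.** For $L=\sum_jc_je_j\in\mathcal S$, put
$$P_k(\theta)=\theta^kL(v_k(\theta))=\sum_{j\le k}c_j\binom kj\theta^{k-j}.$$
Then $P_0=L(0)$ and $P_k'=kP_{k-1}$, so
$$P_k(\theta)=P_k(\theta_k)+k\int_{\theta_k}^\theta P_{k-1}(t)\,dt.\tag{20}$$
If $L(v_j)\le0$ for all $j\le k$, induction shows that $P_k\le0$ on $[\theta_k,\infty)$. Subtracting a constant from a general $L$, we get
$$L(v_k(\theta))\le\max_{j\le k}L(v_j)\qquad\text{for }\theta\ge\theta_k.\tag{21}$$

Write $G_k$ for $P_k$ when $L=H$. Then $G_0=1$ and $G_k(\theta)=k\int_{\theta_k}^\theta G_{k-1}$. Induction, splitting on the value of the largest coordinate, gives
$$G_k(\theta)=\mathrm{Vol}\{t\in[0,\theta]^k:\ t_{(j)}>\theta_j\text{ for all }j\le k\}\qquad\text{for }\theta\ge\theta_k.\tag{22}$$
In particular $G_k>0$ on $(\theta_k,\infty)$. By (20), it follows that $G_{k+1}(\theta_k)<0$ for $1\le k<n$.

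**Compactness and part (a).** For $E\subset\{1,\dots,n\}$, let $z_E$ be $z$ with the coordinates outside $E$ set to zero. A multi-affine function attains its minimum over a box at a corner. So $z\in\mathbb R_+^n$ lies in $\Omega$ if and only if $H(z_E)\ge0$ for every $E$.

The set $\Omega$ is therefore closed, symmetric and downward closed. It is bounded, because $H(t,0,\dots,0)=1-\theta_1t$. Finally, $H(\mathbf 1_E)=G_{|E|}(1)>0$ for every $E$, and $G_n(1)=1-\beta$ by (22). This proves (a).

**Induction on the dimension.** Let $\Omega_m=\{z\in\Omega:z_i=0\text{ for }i>m\}$. We prove the following statement by induction on $m$:
$$(\mathrm D_m)\qquad L\le\max_{k\le m}L(v_k)\ \text{ on }\Omega_m,\ \text{ for every }L\in\mathcal S.$$
It is trivial for $m=0$. Let $1\le m\le n$ and assume $(\mathrm D_{m-1})$. For $m=n$, the three steps below are parts (b), (c) and (d) of the lemma.

*Monotonicity.* Write $H=\sum_jh_je_j$ and $D=\sum_{j\ge1}h_je_{j-1}\in\mathcal S$. Whenever $z_i=0$, we have $\partial_iH(z)=D(z)$. Thus $D(v_0)=-\theta_1<0$, and for $1\le k\le m-1$,
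$$D(v_k)=\theta_k\big[H(v_{k+1}(\theta_k))-H(v_k)\big]=\theta_k^{-k}G_{k+1}(\theta_k)<0.$$
By $(\mathrm D_{m-1})$, we have $D<0$ on $\Omega_{m-1}$. Since $\partial_mH$ does not depend on $z_m$ and $\Omega$ is downward closed, $\partial_mH<0$ on $\Omega_m$. By symmetry, $\partial_iH<0$ on $\Omega_m$ for all $i\le m$.

*Paths.* Let $z\in\Omega_m$ with $H(z)>0$. Monotonicity gives $H(z_E)\ge H(z)>0$ for every $E$. These finitely many strict inequalities persist near $z$. So $\Omega_m\cap\{H>0\}$ is both open and closed in $(\mathbb R_+^m\times\{0\})\cap\{H>0\}$. A continuous path in the latter set that meets $\Omega_m$ therefore lies entirely in $\Omega_m$.

*Maximum principle.* Fix $L\in\mathcal S$ and $z^0\in\Omega_m$. Suppose first that $h=H(z^0)>0$. The set $\Sigma=\{z\in\Omega_m:H(z)=h\}$ is compact. Among the maximizers of $L$ on $\Sigma$, choose one, $z$, with the fewest nonzero coordinates. We claim that its nonzero coordinates are all equal.

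Otherwise we may assume $z_1>z_2>0$. Freeze the other coordinates. Then $H$ and $L$ are affine functions of $(s,p)=(z_1+z_2,z_1z_2)$. Pairs $z_1\ge z_2\ge0$ correspond homeomorphically to the points of
$$R=\{(s,p):s\ge0,\ 0\le p\le s^2/4\},$$
and our pair corresponds to an interior point of $R$.

Choose a line through this point on which $H$ is constant. Let $I$ be the connected component of its intersection with $R$ that contains the point. By the previous step, every point of $I$ corresponds to a point of $\Sigma$. So $I$ is a compact segment, with both ends on the boundary of $R$ and our point strictly between them. The affine function $L$ has an interior maximum on $I$, and is therefore constant on $I$.

The two ends cannot both lie on the parabola $p=s^2/4$, since the open chord between them would lie strictly above it. So one end has $p=0$. This end gives a maximizer with fewer nonzero coordinates, a contradiction.

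Up to a permutation, we thus have $z=v_k(\theta)$ for some $k\le m$. If $k\ge1$, then $\theta\ge\theta_k$. Otherwise $v_k\le z$, and monotonicity would give $h\le H(v_k)=0$. By (21), or trivially if $k=0$,
$$L(z^0)\le L(z)\le\max_{j\le m}L(v_j).$$

If instead $H(z^0)=0$, then $z^0\ne0$, and strict monotonicity gives $H(tz^0)>0$ for $0\le t<1$. We apply the previous case to $tz^0$ and let $t\to1$. This proves $(\mathrm D_m)$. ∎

## B The Dual Formulation

We prove Lemma 2. Let $g\ge0$ be measurable and suppose $KL(\hat\nu_n\|\nu')<\infty$. Applying Jensen's inequality over the atoms $y$ of $\hat\nu_n$ gives
$$\frac1n\sum_{i=1}^n\log g(X_i)-KL(\hat\nu_n\|\nu')=\sum_y\hat\nu_n(\{y\})\log\frac{g(y)\,\nu'(\{y\})}{\hat\nu_n(\{y\})}\le\log\mathbb E_{\nu'}g.\tag{23}$$
Put $z_i=\ell(X_i)/\mu$. Taking $g=1-u+u\ell/\mu$ shows that every feasible $\nu'$ satisfies $n\,KL(\hat\nu_n\|\nu')\ge\Phi(z)$.

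Conversely, let $u$ maximize $L_u(z)$ and put $g_i=1-u+uz_i$. These numbers are positive, since their product is at least $1$. The directional derivatives of $\log L_u(z)$ towards $u=0$ and towards $u=1$ are nonpositive. This means that
$$\frac1n\sum_{i=1}^n\frac1{g_i}\le1,\qquad\frac1n\sum_{i=1}^n\frac{z_i}{g_i}\le1.$$
Let $\nu'$ put mass $1/(ng_i)$ at $X_i$ for each $i$, and the remaining mass at $B$. Then $\mathbb E_{\nu'}\ell\le\mu$ and $n\,KL(\hat\nu_n\|\nu')\le\sum_i\log g_i=\Phi(z)$. ∎

## C Estimates for the Berk–Jones Tail

We prove Lemma 3. Write $\theta_k=\theta_k(x)$, and let $b_k$ be the $k$-th term of $Q_n$. Equation (2) is equivalent to
$$\binom nk\theta_k^k(1-\theta_k)^{n-k}=b_ke^{-x}.$$
If $k$ is the largest index with $\xi_{(k)}\le\theta_k$, then exactly $k$ points lie in $[0,\theta_k]$. Summing over $k$ gives $\beta_n(x)\le Q_ne^{-x}$.

For the converse, consider the events that $k$ points lie in $[0,\theta_k]$ and all the others lie above $\theta_n=e^{-x/n}$. They are disjoint, and each implies the event in (3). Hence $\beta_n(x)\ge(1-e^{-x/n})^nQ_ne^{-x}$, which gives the limit as $x\to\infty$.

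For $1\le k<n$, Stirling's formula gives
$$b_k\le\sqrt{\frac{n}{2\pi k(n-k)}},$$
and the ratio of the two sides tends to $1$ as $\min(k,n-k)\to\infty$. By convexity, $\sum_{k=1}^{n-1}(k(n-k))^{-1/2}$ is at most $\int_0^1(t(1-t))^{-1/2}dt=\pi$, and it converges to this value. Since $b_n=1$, both claims about $Q_n$ follow.

Finally, let $F_n$ be the empirical distribution function of the $\xi_i$, and put
$$M_n=n\sup_{0<\theta<1}\mathrm{kl}(F_n(\theta),\theta),\qquad r_n=\log\log n+\tfrac12\log\log\log n-\tfrac12\log(4\pi).$$
The limit theorem stated by Berk and Jones [3], in the form of [9, Theorem 3.1], says that
$$\mathbb P(M_n-r_n\le y)\to\exp(-4e^{-y})\qquad\text{for every }y\in\mathbb R.$$
The variable $M_n$ is the maximum of the one-sided statistic and its mirror image, which have the same law. So $\beta_n(x)\le\mathbb P(M_n\ge x)\le2\beta_n(x)$. The function $\beta_n$ decreases continuously and strictly from $1$ to $0$, so $x_n(\delta)$ is well defined, and
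$$\delta\le\mathbb P\big(M_n\ge x_n(\delta)\big)\le2\delta<1.$$
By the limit theorem, $x_n(\delta)-r_n$ must remain bounded. ∎
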